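\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arr}{arr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\up}[1]{\lceil #1\rceil_2}

\begin{document}
\begin{frontmatter}

\title{Deterministic constant--factor signal response on directed graphs with quasi--polynomial travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An alarm that does not pinpoint the attack forces a patroller to choose which targets to inspect before their deadlines. Basilico, De Nittis and Gatti modelled this choice as the Signal Response Game, with one patroller and no false positives or missed detections. They proved that it is $\mathcal{APX}$--hard on undirected graphs, guaranteed an $\Omega(1/n)$ fraction of the optimum with $n$ targets, and conjectured that no constant fraction can be guaranteed. We give a deterministic polynomial--time algorithm that guarantees a constant fraction, with any number of signals and even on \emph{directed} graphs, when travel times are integers bounded by a fixed quasi--polynomial in the input size. This includes the unit travel times of the original model. The result follows from a constant--factor algorithm for directed Deadline TSP under the same assumption. The best previous polynomial--time guarantee for that problem was $\Omega(\sqrt{\log\log n/\log n})$. We use the directed orienteering algorithm of Zhao and Xiao as a black box. The case of exponentially large travel times remains open.
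\end{abstract}

\begin{keyword}
Security Games \sep Adversarial Patrolling \sep Deadline TSP \sep Approximation Algorithms
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a Patrolling Security Game, a Defender moves on a graph and tries to reach the target chosen by an Attacker before the attack is completed. Basilico, De Nittis and Gatti~\cite{BDG} added an alarm system whose signals reveal that an attack has begun, but only roughly where. Without false positives and missed detections, the Defender should wait in one vertex $v$ and answer each signal with a randomly chosen route. Choosing these routes is the \emph{Signal Response Game} from $v$, or SRG--$v$.

The main theorem of~\cite{BDG} is that maximizing the Defender's utility in SRG--$v$ is $\mathcal{APX}$--hard. The polynomial--time algorithms given there secure an $\Omega(1/n)$ fraction of the optimum, where $n$ is the number of targets. The authors name this gap as their main open problem and conjecture that a constant ratio is out of reach~\cite[Remark~1]{BDG}. We close the gap up to a constant factor, in a model that also allows directed graphs.

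\subsection{Motivation scenarios}

Travel times are often asymmetric. A guard at a fair site meets one--way lanes and gates, and a drone flies faster with the wind than against it. Directed graphs also express inspection times: a target becomes a separate vertex, entered by an arc as long as the inspection and left by an arc of length zero. In these settings a patroller cannot cheaply retrace its steps, and our analysis never requires it to.

\subsection{Alarms and deadlines}

The Defender's best response to a mixed attack is an instance of DEADLINE--TSP, which asks for a route collecting the largest weight of targets within their deadlines. On undirected graphs, Bansal et al.~\cite{BBCM} obtained the ratio $\Omega(1/\log n)$. Friggstad and Swamy~\cite{FS} obtained a constant ratio in time $n^{O(\log(n\Delta))}$, where $\Delta$ bounds the integer distances. This time is superpolynomial even with unit edges. Zhao and Xiao~\cite{ZX} recently obtained $\Omega(\sqrt{\log\log n/\log n})$ in polynomial time, on directed and undirected graphs.

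The algorithm of~\cite{FS} guesses logarithmically many checkpoints of an optimal route. Dynamic programming could choose them one at a time, but it would have to discard partial routes. A partial route that it keeps may already have collected the targets needed by the rest of the optimal route. This is the difficulty we address.

\subsection{Contributions}

Suppose that travel times are integers and that $\log\Delta=O(\log^a|I|)$, where $|I|$ is the input size and $a\ge1$ is a fixed integer. We give deterministic polynomial--time algorithms with ratio $\Omega(1/a)$ for DEADLINE--TSP and for SRG--$v$ on directed graphs (Theorems~\ref{thm:dtsp} and~\ref{thm:main}). With unit or polynomially bounded travel times, the ratio is an absolute constant. In particular, the conjecture of~\cite{BDG} fails in the unit--time model defined there.

The main step finds $k$ good checkpoints without enumerating them (Theorem~\ref{thm:stage}). Consider a short portion of the optimal route that lies ahead. Either it belongs to a stretch with many disjoint substitutes, or it can be recognized from any partial route that consumes enough targets on both sides of it. In the second case the algorithm lists a few candidates for its endpoints and \emph{reserves} targets for it. Our constants are large and we have not optimized them.

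\subsection{Paper structure}

Section~\ref{sec:problem} defines the game. Section~\ref{sec:stages} treats routes with few stages, and Section~\ref{sec:srg} derives the main results. Section~\ref{sec:pg} considers the placement of the patroller. Section~\ref{sec:related} discusses related works, and Section~\ref{sec:end} lists open problems.

\section{Problem statement}\label{sec:problem}

\subsection{Game model}

The environment is a strongly connected directed graph $G=(V,E)$ whose arcs have nonnegative integer travel times. We write $\omega(x,y)$ for the shortest travel time from $x$ to $y$, and $\Delta\ge2$ for an upper bound on $\omega$. The model of~\cite{BDG} is the case of undirected edges that take one turn each.

Each target $t\in T\subseteq V$ has a value $\pi(t)\in(0,1]$ and an integer deadline $d(t)$, and $n=|T|$. An attack on $t$ raises signal $s\in S$ with probability $p(s\mid t)$, where $\sum_s p(s\mid t)=1$. All data are rational.

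A \emph{walk} $P$ is a sequence of vertices, and $\len(P)$ is the sum of $\omega$ over consecutive pairs. Given its starting time, a walk \emph{covers} $t$ if $t$ occurs in it by time $d(t)$. A \emph{route} is a walk that leaves $v$ at time $0$. Deleting uncovered, repeated or irrelevant targets delays no other visit, so routes are equivalent to the covering routes of~\cite{BDG}.

A pure strategy $r=(r_s)_{s\in S}$ of the Defender assigns a route to each signal. Against an attack on $t$ it yields
\[
U(r,t)=1-\pi(t)+\pi(t)\sum_{s:\ r_s\text{ covers }t}p(s\mid t).
\]
The utility of a mixed strategy $\sigma$ is $\min_t\mathbb{E}_{r\sim\sigma}U(r,t)$. Its maximum is denoted by $OPT_v$.

\subsection{The computational questions}

An algorithm has \emph{ratio} $\beta\le1$ if it always obtains at least $\beta$ times the optimum.

\begin{question}\label{q:game}
Does SRG--$v$ admit a constant ratio in polynomial time?
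\end{question}

\begin{definition}[DEADLINE--TSP]\mbox{}

\noindent INSTANCE: $G$, $v$, $T$, $d$ and rational weights $w(t)\ge0$.

\noindent GOAL: a route maximizing the weight of the covered targets.
\end{definition}

\begin{question}\label{q:tsp}
Does DEADLINE--TSP admit a constant ratio in polynomial time?
\end{question}

We shall replace weighted targets by \emph{items}. An item has unit weight, a location and a deadline. Several items may share a location, and a walk may list items in place of their locations. Our algorithms rely on the following known result on orienteering.

\begin{theorem}[Zhao and Xiao~{\cite[Theorem~1]{ZX}}]\label{thm:oracle}
There are an absolute constant $\alpha$ and a deterministic polynomial--time algorithm with the following property. Given a directed graph with nonnegative lengths and vertex prizes, vertices $x,y$ (possibly equal) and a bound $\ell\ge\omega(x,y)$, it returns an $x$--$y$ walk of length at most $\ell$ whose distinct vertices carry at least $1/\alpha$ of the largest prize of any such walk.
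\end{theorem}

We call this algorithm the \emph{oracle}, and we take $\alpha$ to be an integer with $\alpha\ge3$. To run it on a set of items, we give each vertex a prize equal to the number of those items located there. On undirected graphs the earlier algorithms of~\cite{BBCM,CKP} suffice.

The \emph{excess}~\cite{Blum} of a walk $P$ from $x$ to $y$ is $\ex(P)=\len(P)-\omega(x,y)$. Replacing a subwalk by a direct move saves exactly its excess. Hence the excesses of non--overlapping subwalks of $P$ sum to at most $\ex(P)$. For an integer $e\ge0$, let $\up{e}$ be the least element of $\{0,1,2,4,8,\dots\}$ that is at least $e$. Then $\up{e}\le2e$.

\section{Routing with few stages}\label{sec:stages}

This section solves the following problem.

\begin{definition}[$k$--STAGE]\mbox{}

\noindent INSTANCE: a set of items, vertices $v_0,v_1$, a starting time $\tau$ and integers $k,q\ge1$.

\noindent PROMISE: some walk leaves $v_0$ at time $\tau$, ends in $v_1$ at an unknown time $\tau'$ and visits $q$ distinct \emph{marked} items. It consists of at most $k$ consecutive subwalks, called \emph{stages}, and each marked item is visited in a stage that ends by the item's deadline.

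\noindent GOAL: a walk that leaves $v_0$ at time $\tau$, ends in $v_1$ by time $\tau'$ and covers at least $q/C_0$ items, where $C_0=27648\,\alpha^2$.
\end{definition}

We first replace every item by $9216\,\alpha^2k^2$ copies. From now on ``item'' means a copy, and $N$ is their number. It suffices to cover $k^2q/3$ of them. Set
\[
m=16\alpha k,\qquad g=12\alpha q,\qquad h=6g,\qquad J=\lceil\log_2N\rceil,\qquad M=30\alpha Jkm .
\]
There are now $8kmh$ marked items. Let $\mathcal{E}$ consist of $0$ and the powers of two up to $4N\Delta$.

\subsection{Legs, bundles and territories}

\begin{definition}[Leg and bundle]
A \emph{leg} is a tuple $(x,y,e,\theta)$, where $x,y$ are items, $e\in\mathcal{E}$ and $\theta$ is the deadline of some item. A set of items \emph{fits} the leg if all its deadlines are at least $\theta$ and it lies on one $x$--$y$ walk of excess at most $e$. A \emph{bundle} with \emph{quota} $q'$ is a list of $J$ sets that fit the leg, each of exactly $q'$ items and stored with its walk.
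\end{definition}

Given several bundles, the \emph{load} of an item is the number of their sets that contain it, counting repetitions. The \emph{support} is the set of items with positive load.

\begin{lemma}[Packing]\label{lem:pack}
There is a polynomial--time procedure that takes legs $\lambda_i$, quotas $q_i$ and a forbidden set $Q$. It either fails or returns a bundle of quota $q_i$ for each $\lambda_i$, with all loads at most $2J$ and support disjoint from $Q$. It succeeds whenever there are pairwise disjoint sets $B_i$, disjoint from $Q$, such that $B_i$ fits $\lambda_i$ and $|B_i|\ge2\alpha q_i$.
\end{lemma}

\begin{proof}
The price of an item is $2$ raised to its current load. Perform $J$ rounds, each adding one set to every bundle in turn. For $\lambda_i=(x,y,e,\theta)$, call an item eligible if it lies outside $Q$ and has deadline at least $\theta$. For each current price, run the oracle with bound $\omega(x,y)+e$ on the eligible items of at most that price. Take $q_i$ items from the first run, in increasing order of price, that returns that many. Fail if there is no such run or if a load exceeds $2J$.

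Suppose that the sets $B_i$ exist, and trim them to size $2\alpha q_i$. At any moment, at least $\alpha q_i$ items of $B_i$ have price at most $\mathrm{price}(B_i)/(\alpha q_i)$. So a set is found, and its total price is at most $\mathrm{price}(B_i)/3$. Adding the set raises the total price $\Phi$ of all items by the price of the set. Prices never fall and the $B_i$ are disjoint, so each round satisfies $\Phi_{\rm end}\le\Phi_{\rm start}+\Phi_{\rm end}/3$. At the end $\Phi\le N(3/2)^J\le2^{2J}$, and all loads are at most $2J$.
\end{proof}

For each ordered pair of items $(x,y)$ we compute a \emph{territory} $K(x,y)$. For every $e\in\mathcal{E}$ and $\mu\in\{1,\dots,m\}$, build a sequence of at most $M$ disjoint sets as follows. For every deadline $\theta$, run the oracle from $x$ to $y$ with bound $\omega(x,y)+e$, on the items of deadline at least $\theta$ not yet used in this sequence. Among the runs returning at least $\mu q$ items, take the one with the largest $\theta$, and let $\mu q$ of its items form the next set. Stop the sequence if there is no such run. The territory is the union of all sets in all these sequences. Thus
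\[
|K(x,y)|\le\kappa:=|\mathcal{E}|Mm^2q .
\]

\begin{lemma}\label{lem:terr}
Let $1\le\mu\le m$. If some set of $\alpha\mu q$ items outside $K(x,y)$ fits $(x,y,e,\theta)$, then $M$ pairwise disjoint sets of $\mu q$ items each fit that leg.
\end{lemma}

\begin{proof}
The given set remains available throughout the sequence for $(e,\mu)$. So the run with threshold $\theta$ succeeds in each of the $M$ steps, and the threshold selected is at least $\theta$.
\end{proof}

\subsection{Structure of the promised walk}

The objects in this subsection are used only in the analysis.

\textit{Pieces.} Within each stage, cut the marked items into consecutive groups of $4mh$, in order of visit. Fewer than $4kmh$ items are left over in total, so there are at least $k$ groups. Keep the first $k$. Let $u_j$ be the last item of group $j$ and $\tau_j$ the time of its visit, with $u_0=v_0$ and $\tau_0=\tau$. All deadlines in group $j$ are at least $\tau_j$, and $\tau_k+\omega(u_k,v_1)\le\tau'$.

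Split group $j$ into four consecutive walks of $mh$ items. The \emph{piece} $P_j$ is one of least excess. Let $f_j$ and $f'_j$ be its first and last items, and let $\theta_j\ge\tau_j$ be its smallest deadline. Shortcutting the other three walks gives
\begin{equation}\label{eq:time}
\tau_{j-1}+\omega(u_{j-1},f_j)+\len(P_j)+3\ex(P_j)+\omega(f'_j,u_j)\le\tau_j .
\end{equation}

\textit{Atoms.} Split $P_j$ into $m$ consecutive \emph{atoms} of $h$ items, indexed by pairs $(j,i)$. Split each atom into consecutive parts
\[
F,\ X,\ C,\ Y,\ F'\qquad\text{of sizes}\qquad g,\ g,\ 2g,\ g,\ g .
\]
Its \emph{core} is $X\cup C\cup Y$. Its \emph{box} $B$ consists of $g$ items of $C$ with the latest deadlines, and $Z=C\setminus B$. A set of items \emph{hits} the atom if it contains more than half of $B$.

\textit{Rich and poor atoms.} A \emph{span} $P_j[x,y]$ is the subwalk of a piece from item $x$ to item $y$. If it has $\ell$ items, its \emph{order} is $\mu=\lceil\ell/h\rceil\le m$. The span is \emph{rich} if at least $\alpha\mu q$ of its items lie outside $K(x,y)$. An atom is \emph{rich} if a rich span contains its core, and \emph{poor} otherwise.

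An item in the core of a poor atom is \emph{popular} if it belongs to $K(x,y)$ for at least half of the pairs $(x,y)\in F\times F'$. Each such pair defines a span of order one containing the core, so its territory misses fewer than $\alpha q$ core items. By double counting, fewer than $2\alpha q$ core items are unpopular. Therefore each of $X$, $Y$ and $Z$ has at least $10\alpha q\ge30q$ popular items.

\subsection{Recognizing endangered atoms}

We need one fixed description of each poor atom. We draw it from a sparse set of items.

\begin{lemma}\label{lem:sample}
Let $\nu=32(km)^2\kappa/q$. One can construct in polynomial time a family $\mathcal{R}$ of item sets such that some $R\in\mathcal{R}$ has the following properties for every poor atom:
\begin{enumerate}
\item[(i)] $R$ contains a popular item of each of $X$, $Y$ and $Z$;
\item[(ii)] $|K(x,y)\cap R|\le\nu$ for at least $7/8$ of the pairs $(x,y)\in F\times F'$.
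\end{enumerate}
\end{lemma}

\begin{proof}
Number the items $1,\dots,N$ and take a prime $\bar p\in(N,2N]$. For all residues $\xi,\xi'$ modulo $\bar p$, include the set
\[
R=\{i:(\xi i+\xi')\bmod\bar p<\lceil\bar p\,km/q\rceil\}.
\]
For uniform $\xi,\xi'$, items belong to $R$ pairwise independently with a common probability $\rho$. Since $q\le N$, we have $\min\{1,km/q\}\le\rho\le2km/q$.

By Chebyshev's inequality, $R$ misses a fixed set of at least $30q$ items with probability at most $(1-\rho)/(30q\rho)\le1/(30km)$. There are at most $3km$ sets to meet, so (i) fails with probability at most $1/10$.

Average $|K(x,y)\cap R|$ over $F\times F'$, and sum these averages over the poor atoms. The sum has expectation at most $2(km)^2\kappa/q=\nu/16$. It is therefore at most $\nu/8$ with probability at least $1/2$. In that event Markov's inequality gives (ii) for every poor atom.
\end{proof}

The algorithm tries every member of $\mathcal{R}$. In the analysis we fix one satisfying Lemma~\ref{lem:sample}. For each poor atom $(j,i)$, fix popular items $x^*\in X\cap R$, $y^*\in Y\cap R$ and $z^*\in Z\cap R$, called its \emph{landmarks}. Its \emph{true leg} is
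\[
\bigl(x^*,\ y^*,\ \up{\ex(P_j[x^*,y^*])},\ d(z^*)\bigr).
\]
The box of the atom fits its true leg.

Given a nonempty item set $Q$, consider the following random process. Draw $x$ and $y$ from $Q$. Then, at most $b+1$ times, where $b=\lfloor2\log_2m\rfloor$, draw one of three moves:
\begin{enumerate}
\item replace $x$ by an item drawn from $K(x,y)$;
\item replace $y$ by an item drawn from $K(x,y)$;
\item draw $x',y'$ from $K(x,y)$, output an item drawn from $K(x',y')\cap R$, and stop.
\end{enumerate}
All draws are uniform and independent. There is no output if a draw from an empty set is required or if move~3 never occurs. Set
\[
\gamma=\Bigl(\frac{g}{4Jkmq}\Bigr)^{2}\Bigl(\frac{g}{3\kappa}\Bigr)^{b}\frac{g^2}{24\kappa^2\nu}.
\]
The \emph{trace} $\Tr(Q)$ is the set of items that are output with probability at least $\gamma$. These probabilities can be computed exactly in polynomial time, since the process is a Markov chain on pairs of items. The factors of $q$ in $\gamma$ cancel, so
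\begin{equation}\label{eq:trace}
|\Tr(Q)|\le1/\gamma\le\bigl(k\log(N\Delta)\bigr)^{O(\log2k)} .
\end{equation}

\begin{lemma}[Recognition]\label{lem:trace}
Let $|Q|\le2Jkmq$ and let $(j,i)$ be a poor atom. If $Q$ hits an earlier atom and a later atom of the same piece, then $\Tr(Q)$ contains the three landmarks of $(j,i)$.
\end{lemma}

\begin{proof}
Fix a landmark $z$. Say that the process is in position $(\ell,\ell')$, with $\ell,\ell'\ge1$, if $x$ lies in atom $(j,i-\ell)$ and $y$ lies in atom $(j,i+\ell')$. In such a position the span $P_j[x,y]$ contains the poor atom, so it is not rich. Its order is at most $\ell+\ell'+1$. Hence $K(x,y)$ misses fewer than $(\ell+\ell'+1)g/12$ of its items.

\textit{Start.} The first two draws fall in the two hit atoms, in the right order, with probability at least $(g/(4Jkmq))^2$.

\textit{Approach.} Suppose that $\ell\ge\ell'$ and $\ell\ge2$. The $\lfloor\ell/2\rfloor$ atoms just before $(j,i)$ lie in the span and contain at least $2\ell g$ items. The territory misses fewer than $\ell g/4$ of them. With probability at least $g/(3\kappa)$, the next move therefore replaces $\ell$ by a positive integer at most $\ell/2$. The case $\ell'>\ell$ is the same, using move~2. After at most $b$ such moves the position is $(1,1)$.

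\textit{Finish.} In position $(1,1)$ the territory misses fewer than $g/4$ items of $F\cup F'$. Among the $g^2$ pairs $(x',y')\in F\times F'$,
\begin{itemize}
\item at most $1/4$ have a member outside $K(x,y)$;
\item at most $1/2$ have $z\notin K(x',y')$, because $z$ is popular;
\item at most $1/8$ have $|K(x',y')\cap R|>\nu$.
\end{itemize}
At least $g^2/8$ pairs remain. So the next move outputs $z$ with probability at least $g^2/(24\kappa^2\nu)$. The product of the three bounds is at least $\gamma$.
\end{proof}

The landmarks do not depend on $Q$. Different partial routes thus lead to the same true leg, so a reservation made once can be reused later without another call to the oracle.

\subsection{Search algorithm}

\begin{definition}[Plan]
For $0\le j\le k$, a \emph{$j$--plan} $\Pi$ has two parts.
\begin{itemize}
\item A sequence of \emph{committed} legs with bundles whose quotas sum to $jkq$. Its timetable leaves $v_0$ at time $\tau$, moves directly to the start of each leg $(x,y,e,\theta)$ and spends $\omega(x,y)+e$ on it. Each leg must end by its threshold $\theta$.
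\item A set of \emph{reservations}. This is a partial map from pairs $(l,i)$, with $j<l\le k$ and $1\le i\le m$, to legs. Each reserved leg has a bundle of quota $q$.
\end{itemize}
All loads, counted over both parts, must be at most $2J$. We write $\arr(\Pi,u)$ for the time at which the timetable, followed by a direct move, reaches $u$.
\end{definition}

The quotas of a plan sum to at most $k^2q+kmq$. Its support therefore satisfies $|\supp(\Pi)|\le2Jkmq$.

\begin{lemma}\label{lem:round}
From a $k$--plan $\Pi$ one can compute in polynomial time a walk that leaves $v_0$ at time $\tau$, reaches $v_1$ by time $\arr(\Pi,v_1)$ and covers at least $k^2q/3$ items.
\end{lemma}

\begin{proof}
From each committed bundle in turn, choose a set with the most items not yet chosen. Concatenate the walks of these sets and finish in $v_1$. The result is never behind the timetable, so it covers the union $Q$ of the chosen sets. A bundle of quota $q'$ with sets $Q_1,\dots,Q_J$ contributes at least $q'-\frac1J\sum_i|Q_i\cap Q|$ new items. Summing and using the load bound gives $|Q|\ge k^2q-2|Q|$.
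\end{proof}

We build a list $\mathcal{L}_j$ of $j$--plans for each $j$. The basic operation is $\textsc{Extend}(j,u,\Lambda)$, where $u$ is an item and $\Lambda$ is a partial map from pairs $(l,i)$ with $l>j$ to legs. It seeks a $j$--plan whose reservations are exactly $\Lambda$. For every $\Pi\in\mathcal{L}_{j-1}$ it makes the following attempts.
\begin{enumerate}
\item[(a)] If $\Pi$ has at least $k$ reservations of the form $(j,i)$, append the first $k$ of them to the committed sequence, with their bundles and in order of $i$.
\item[(b)] For each leg $\lambda$, in a separate attempt, append $\lambda$ to the committed sequence with quota $kq$.
\end{enumerate}
Each attempt keeps the reservations of $\Pi$ that agree with $\Lambda$ and drops the others. Bundles are still missing for the remaining entries of $\Lambda$ and, in (b), for $\lambda$. They are requested in one call to Lemma~\ref{lem:pack} with forbidden set $\supp(\Pi)$. Among all attempts that produce a $j$--plan, \textsc{Extend} returns one minimizing $\arr(\cdot,u)$. It fails if there is none.

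\begin{algorithm}[!ht]
\caption{FewStages}\label{alg:stage}
\begin{algorithmic}[1]
\ForAll{$R\in\mathcal{R}$}
  \State $\mathcal{L}_0\gets\{\text{empty plan}\}$; $\mathcal{L}_1,\dots,\mathcal{L}_k\gets\emptyset$
  \For{$j=1,\dots,k$}
    \State call \textsc{Search}$(j,u,\emptyset)$ for every item $u$
  \EndFor
\EndFor
\State among all $k$--plans found, choose one minimizing $\arr(\cdot,v_1)$
\State \textbf{return} its walk from Lemma~\ref{lem:round}, or fail if there is no $k$--plan
\Statex
\Procedure{Search}{$j,u,\Lambda$}
  \State $\Pi\gets\textsc{Extend}(j,u,\Lambda)$; \textbf{return} if it fails
  \State add $\Pi$ to $\mathcal{L}_j$
  \ForAll{$(l,i)$ outside the domain of $\Lambda$, with $j<l\le k$, $1\le i\le m$}
    \ForAll{$x,y,z\in\Tr(\supp(\Pi))$ and $e\in\mathcal{E}$}
      \State \textsc{Search}$(j,u,\Lambda\cup\{(l,i)\mapsto(x,y,e,d(z))\})$
    \EndFor
  \EndFor
\EndProcedure
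\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:stage} gives the full procedure. For its analysis, call a poor atom \emph{lost} in a plan if the support hits it and its index has no reservation. A $j$--plan $\Pi$ is \emph{good} if
\begin{enumerate}
\item[(G1)] $\arr(\Pi,u_j)\le\tau_j$;
\item[(G2)] each reservation maps the index of a poor atom to its true leg;
\item[(G3)] each piece $P_l$ with $l>j$ has at most $2j$ lost atoms.
\end{enumerate}

\begin{lemma}[Extension]\label{lem:extend}
Let $\Pi^*\in\mathcal{L}_{j-1}$ be good. Call $\Lambda$ \emph{admissible} if each of its entries maps a poor atom of a piece after $P_j$, not lost in $\Pi^*$, to its true leg. For every admissible $\Lambda$, the call $\textsc{Extend}(j,u_j,\Lambda)$ returns a $j$--plan satisfying (G1) and (G2).
\end{lemma}

\begin{proof}
Property (G2) holds for any returned plan. It suffices to exhibit one attempt based on $\Pi^*$ that produces a plan satisfying (G1). We divide the proof into steps.

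\textit{Reservations.} An entry of $\Lambda$ whose index is reserved in $\Pi^*$ has the same leg there, so it keeps its bundle. The atom of any other entry is neither reserved nor lost in $\Pi^*$, so it is not hit. At least $g/2\ge2\alpha q$ items of its box lie outside $\supp(\Pi^*)$. These sets are pairwise disjoint and fit the true legs, as Lemma~\ref{lem:pack} requires. New bundles avoid $\supp(\Pi^*)$, so all loads remain at most $2J$.

\textit{At least $k$ reservations in $P_j$.} Use attempt (a). The legs it commits come from disjoint spans of $P_j$, in their original order. Rounding their excesses adds at most $\ex(P_j)$ in total. By (G1) for $\Pi^*$ and~\eqref{eq:time}, the timetable reaches $u_j$ by time $\tau_j$. Every new leg has threshold at least $\tau_j$, so it ends in time.

In the remaining cases we use attempt (b) with
\[
\lambda_j=\bigl(f_j,\ f'_j,\ 2\up{\ex(P_j)},\ \theta_j\bigr).
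\]
This is a leg because $\ex(P_j)\le N\Delta$. It takes at most $\len(P_j)+3\ex(P_j)$ time, so~\eqref{eq:time} again gives a valid timetable and (G1). For Lemma~\ref{lem:pack}, it remains to find a set of $2\alpha kq$ items that fits $\lambda_j$ and avoids both $\supp(\Pi^*)$ and the boxes of later pieces.

\textit{Fewer than $k$ reservations and at least $4k$ poor atoms in $P_j$.} Fewer than $2k$ of the poor atoms are lost. So at least $k$ are neither reserved nor lost, and these are not hit. Their boxes contain at least $kg/2\ge2\alpha kq$ items outside $\supp(\Pi^*)$. These items lie on $P_j$, so together they fit $\lambda_j$.

\textit{Fewer than $4k$ poor atoms in $P_j$.} At least $12\alpha k$ atoms are rich, so the rich spans of $P_j$ together contain at least $48\alpha kg$ items. Take a minimal subfamily with the same union and order it by left endpoints. Its odd members are pairwise disjoint, and so are its even members. Hence some disjoint rich spans contain at least $24\alpha kg=4\alpha kh$ items, and their orders sum to at least $4\alpha k$.

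We select items from these spans' substitutes, one span at a time, stopping as soon as $2\alpha kq$ items have been selected. Let $Q$ be the union of $\supp(\Pi^*)$, all boxes and the items selected so far. Then
\[
|Q|\le2Jkmq+kmg+2\alpha kq\le15\alpha Jkmq=Mq/2 .
\]
Let the next span $P_j[x,y]$ have order $\mu$ and excess $e$. By Lemma~\ref{lem:terr}, $M$ disjoint sets of $\mu q$ items fit $(x,y,\up{e},\theta_j)$. One of them meets $Q$ in at most $q/2$ items. Select its items outside $Q$, of which there are at least $\mu q/2$, and replace the span by the walk of that set.

The orders sum to at least $4\alpha k$, so we reach $2\alpha kq$ items. The modified piece has excess at most $2\ex(P_j)$, so the selected items fit $\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:good}
Every list $\mathcal{L}_j$ contains a good plan.
\end{lemma}

\begin{proof}
The empty plan is good. Let $\Pi^*\in\mathcal{L}_{j-1}$ be good. Among the calls $\textsc{Search}(j,u_j,\Lambda)$ with admissible $\Lambda$, choose one whose map has the largest domain. Such calls exist because the empty map is admissible. By Lemma~\ref{lem:extend}, this call adds to $\mathcal{L}_j$ a plan $\Pi$ satisfying (G1) and (G2).

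Consider an atom of $P_l$, with $l>j$, that is lost in $\Pi$ but not in $\Pi^*$. Its index lies outside the domain of $\Lambda$. Suppose that it is neither the first nor the last atom of $P_l$ hit by $\supp(\Pi)$. By Lemma~\ref{lem:trace}, its landmarks belong to $\Tr(\supp(\Pi))$. So \textsc{Search} makes a recursive call that adds its true leg to $\Lambda$. The larger map is admissible, which contradicts the choice of $\Lambda$.

Thus $P_l$ has at most two more lost atoms in $\Pi$ than in $\Pi^*$. This proves (G3).
\end{proof}

\begin{theorem}\label{thm:stage}
Algorithm~\ref{alg:stage} solves $k$--STAGE deterministically. Its running time is a polynomial in the input size times
\[
\exp\bigl(O(k^2\log(2k)\log(k\log(N\Delta)))\bigr).
\]
\end{theorem}

\begin{proof}
A good $k$--plan reaches $v_1$ by time $\tau_k+\omega(u_k,v_1)\le\tau'$. By Lemma~\ref{lem:good}, so does the plan chosen by the algorithm. Its walk covers at least $k^2q/3$ copies, and therefore at least $q/C_0$ original items.

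Each search tree has depth at most $km=O(k^2)$. By~\eqref{eq:trace}, each node has at most $km|\mathcal{E}|\gamma^{-3}$ children. The number of nodes is thus bounded by the displayed factor. There are polynomially many trees, and each node takes time $|\mathcal{L}_{j-1}|$ times a polynomial. This bound does not depend on the promise.
\end{proof}

\section{Signal response game on directed graphs}\label{sec:srg}

We now reduce DEADLINE--TSP to instances with few stages, and SRG--$v$ to DEADLINE--TSP.

\subsection{Decomposing an optimal route}

Discard the targets with $\omega(v,t)>d(t)$. Let $w_{\max}$ be the largest remaining weight, which we may assume to be positive. Replace each target $t$ by $\lfloor2n\,w(t)/w_{\max}\rfloor$ items, each worth $w_{\max}/(2n)$. Rounding loses at most $w_{\max}/2$, which is at most half of the optimum. In this section $N\le2n^2$ is the number of these items, $W$ is the largest number that a route can cover, and
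\[
L=\lceil\log_2(N\Delta)\rceil+2 .
\]

The next lemma adapts the decomposition by growing excess of Friggstad and Swamy~\cite{FS}. Call an item $x$ \emph{safe} for $(u,\tau)$ if $d(x)+\omega(x,u)\ge\tau$. Any walk that ends in $u$ by time $\tau$ covers all the safe items it visits.

\begin{lemma}\label{lem:decomp}
Some route consists of at most $L$ stages and covers at least $W/2$ distinct marked items. Each marked item is safe for the end point and end time of its stage.
\end{lemma}

\begin{proof}
Let $v=z_0,z_1,\dots,z_W$ be an optimal route through distinct covered items. Define
\[
E_j=\sum_{0\le i<j,\ j-i\text{ odd}}(E_i+1).
\]
Then $E_0=0$, $E_1=1$ and $E_j=E_{j-1}+E_{j-2}+1$, so $E_j+1\ge2^{\lfloor j/2\rfloor}$.

Set $i_0=0$. Let $i_{j+1}$ be the first index $i>i_j$ with $\ex(z_{i_j},\dots,z_i)>E_j$. Segment $j$ is $z_{i_j},\dots,z_{i_{j+1}-1}$. If there is no such index, segment $j$ extends to $z_W$ and is the last one. Segment $j$ has excess at most $E_j$. No excess exceeds $N\Delta$, so there are at most $2\log_2(N\Delta)+3$ segments.

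Choose the parity whose segments contain at least $W/2$ items, and mark these items. From each segment of the other parity, delete all points but the first. If this is segment $i$ and it is not the last, the deletion saves at least $E_i+1$ time. Hence an item $x$ in a marked segment $j$ is now visited by time $d(x)-E_j$. The segment's last point $u$ is reached at most $\omega(x,u)+E_j$ later, that is, by time $d(x)+\omega(x,u)$. End one stage at the last point of each marked segment, and stop the route after the last such stage.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that a walk leaves $v_0$ at time $\tau$, ends in $v_1$ at an unknown time $\tau'$, and visits $q$ items of a given set, all safe for $(v_1,\tau')$. In polynomial time one can find a walk that leaves $v_0$ at time $\tau$, ends in $v_1$ by time $\tau'$ and covers at least $q/\alpha$ items of that set.
\end{lemma}

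\begin{proof}
For each value $\theta$ taken by $d(x)+\omega(x,v_1)$ on the set, keep the items whose value is at least $\theta$. Bisect the integer length bound over $[\omega(v_0,v_1),(N+1)\Delta]$, counting a call to the oracle as successful if it returns at least $q/\alpha$ items. Among all walks found that cover $q/\alpha$ items of the set, return a shortest.

Consider the smallest value $\theta\ge\tau'$ among the $q$ promised items. Let $\ell^*\le\tau'-\tau$ be the length of a shortest $v_0$--$v_1$ walk through them. Every bound that is at least $\ell^*$ succeeds, so bisection finds a success at a bound of at most $\ell^*$. That walk ends by time $\tau'$ and its items are safe.
\end{proof}

\subsection{Dynamic--programming algorithm}

As in~\cite{BBCM}, we combine subproblems that use disjoint ranges of deadlines.

\begin{theorem}\label{thm:dtsp}
For every fixed integer $c\ge1$, DEADLINE--TSP on directed graphs with integer travel times has a deterministic algorithm with ratio $1/(4(c+1)C_0)$ and running time
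\[
|I|^{O(1)}\exp\bigl(O(L^{2/c}\log^2L)\bigr),\qquad L=O(\log(n\Delta)).
\]
If $\log\Delta=O(\log^a|I|)$ for a fixed integer $a\ge1$, this time is polynomial for $c=2a+1$.
\end{theorem}

\begin{proof}
Let $k=\lceil L^{1/c}\rceil$, and sort the items by deadline as $x_1,\dots,x_N$.

\textit{Algorithm.} The table entry $(i,u,z)$ stores the shortest route found that ends in $u$ and covers at least $z$ of $x_1,\dots,x_i$. Initially only $(0,v,0)$ is filled, with the trivial route.

Process $i'=1,\dots,N$ in order. For every filled entry $(i,u,z)$ with $i<i'$, every vertex $u'$ and every $q\in\{1,\dots,i'-i\}$, run the algorithms of Theorem~\ref{thm:stage} and Lemma~\ref{lem:safe}. Run them from $u$ to $u'$ on the items $x_{i+1},\dots,x_{i'}$, starting at the time when the stored route ends. Append each resulting walk to the stored route. If the walk covers $z'$ of these items, use the new route to update the entries $(i',u',z'')$ with $z''\le z+z'$. Finally, return a stored route covering the most items. The running time follows from Theorem~\ref{thm:stage}.

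\textit{Classes of items.} Pad the route of Lemma~\ref{lem:decomp} with empty stages until it has $k^c$ of them. For $0\le\ell\le c$, partition the stages into \emph{blocks} of level $\ell$, each made of $k^\ell$ consecutive stages. The \emph{class} of a marked item is the least $\ell<c$ such that its block of level $\ell$ ends strictly after its deadline. It is $c$ if there is no such $\ell$. Fix a class $\ell$ with at least $W/(2(c+1))$ items, and unmark all other items.

If $\ell<c$, the marked items of a block of level $\ell$ have deadlines in the half--open time interval of that block. So different blocks have disjoint and increasing ranges of deadlines. If $\ell=c$, there is only one block. In both cases, we can assign consecutive intervals of the sorted list, starting at $x_1$, to the blocks that have marked items, so that each interval contains the marked items of its block. Extend each such block backwards to the end of the previous one, or to the start of the route.

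\textit{Ratio.} If $\ell=0$, each extended block satisfies the hypothesis of Lemma~\ref{lem:safe}. If $\ell\ge1$, it satisfies the promise of $k$--STAGE: its stages are its $k$ blocks of level $\ell-1$, with the first one extended. Both conditions remain true if the block is started earlier.

By induction over the blocks, the table holds a route that reaches the end point of each block no later than the route of Lemma~\ref{lem:decomp}, with a count of at least $1/C_0$ times the number of marked items so far. The output therefore covers at least $W/(2(c+1)C_0)$ items. Rounding the weights costs a further factor of two.

Finally, if $L=O(\log^a|I|)$ and $c=2a+1$, then $L^{2/c}\log^2L=o(\log|I|)$.
\end{proof}

\subsection{Solving SRG--$v$}

We pass from routes to mixed strategies by the standard multiplicative weights method~\cite{FSch,HLP}.

\begin{lemma}\label{lem:game}
An algorithm with ratio $\beta$ for DEADLINE--TSP gives ratio $\beta/2$ for SRG--$v$. The reduction is deterministic, keeps the same graph and takes time polynomial in $|I|$ and $1/\beta$.
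\end{lemma}

\begin{proof}
If $\omega(v,t)>d(t)$, every strategy yields $1-\pi(t)\ge OPT_v$ against $t$. Remove these targets. If none remains, every strategy is optimal. Otherwise the remaining game has value $OPT'\ge OPT_v$. Moreover $OPT'\ge1/n$, because the Defender can run to a uniformly chosen target.

Start with $y(t)=1$ for every target and perform $H=\lceil8n\log_2(2n)/\beta\rceil$ rounds. In each round and for each signal $s$, compute $r_s$ by running the given algorithm with weights $y(t)\pi(t)p(s\mid t)$. Then multiply each $y(t)$ by $1-U(r,t)/2$. Output the uniform distribution over the $H$ pure strategies obtained.

The quantity $\sum_ty(t)U(r,t)$ is a nonnegative constant plus the weights covered by the routes $r_s$. Its maximum over $r$ is at least $OPT'\sum_ty(t)$, and we obtain at least a fraction $\beta$ of it. So each round multiplies $\sum_ty(t)$ by at most $\exp(-\beta\,OPT'/2)$.

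Let $\bar U(t)$ be the expected utility of the output against $t$. Since $1-u/2\ge2^{-u}$ on $[0,1]$, the final weights satisfy
\[
2^{-H\bar U(t)}\le y(t)\le n\exp(-H\beta\,OPT'/2).
\]
We have $\ln n\le H\beta\,OPT'/8$. Hence $\bar U(t)\ge\frac{3}{8\ln2}\beta\,OPT'\ge\beta\,OPT_v/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix an integer $a\ge1$. Consider SRG--$v$ on directed graphs with integer travel times and $\log\Delta=O(\log^a|I|)$, with arbitrary values, deadlines and signals. A deterministic polynomial--time algorithm returns a mixed strategy of utility at least
\[
\frac{OPT_v}{16(a+1)C_0},\qquad C_0=27648\,\alpha^2 .
\]
In particular, the ratio is an absolute constant when travel times are polynomially bounded integers.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:game} to Theorem~\ref{thm:dtsp} with $c=2a+1$.
\end{proof}

\begin{remark}
The $\mathcal{APX}$--hardness proof of~\cite{BDG} uses one signal and symmetric distances in $\{1,2\}$. Unless $\mathcal{P}=\mathcal{NP}$, the constant in Theorem~\ref{thm:main} therefore cannot be brought arbitrarily close to one.
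\end{remark}

\section{Patrolling game}\label{sec:pg}

In the full Patrolling Game of~\cite{BDG}, the Defender also chooses where to start and how to move before any signal. The Attacker observes its position and chooses when to attack.

\subsection{Computing a placement}

\begin{corollary}
On directed graphs with unit travel times, and without false positives or missed detections, the Patrolling Game has a deterministic polynomial--time algorithm with constant ratio.
\end{corollary}

\begin{proof}
As observed in~\cite{BDG}, waiting in a best vertex is optimal. Indeed, the Attacker can attack at once, so no strategy guarantees more than $\max_vOPT_v$. Apply Theorem~\ref{thm:main} from every vertex and evaluate the resulting strategies exactly. Wait in the vertex whose strategy has the largest utility.
\end{proof}

\subsection{Summary of results}

Table~\ref{tab:sum} compares the guarantees for SRG--$v$. The entries for~\cite{BBCM,FS,ZX} follow from those works through Lemma~\ref{lem:game}.

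\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Source & Graphs & Travel times & Ratio & Time\\\hline
\cite{BDG} & undirected & any & $\Omega(1/n)$ & polynomial\\
\cite{BBCM} & undirected & any & $\Omega(1/\log n)$ & polynomial\\
\cite{FS} & undirected & any & constant & $n^{O(\log(n\Delta))}|I|^{O(1)}$\\
\cite{ZX} & directed & any & $\Omega(\sqrt{\log\log n/\log n})$ & polynomial\\
Thm.~\ref{thm:main} & directed & quasi--poly. & constant & polynomial\\\hline
\end{tabular}
\caption{Approximation guarantees for SRG--$v$ with integer travel times.}\label{tab:sum}
\end{table}

\section{Related works}\label{sec:related}

The closest algorithmic work is that of Friggstad and Swamy~\cite{FS}, from which we take the idea of cutting a route into logarithmically many segments of growing excess. Ren and Salavatipour~\cite{RS} study approximation schemes for DEADLINE--TSP in restricted metrics. Belgi and Nutov~\cite{BN} also face the problem of discarding partial routes. They bound the harm caused by exchanging histories and obtain a logarithmic factor for submodular orienteering. Here the harm is limited by Lemma~\ref{lem:trace}, which relies on rerouting between two visited items.

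Several of our tools are classical. The lists $\mathcal{L}_j$ are representative families built by bounded search trees, in the spirit of Monien~\cite{Monien}. Lemma~\ref{lem:pack} uses exponential prices as in fractional packing~\cite{PST}. Lemma~\ref{lem:sample} uses pairwise independent hashing~\cite{CW}, and Lemma~\ref{lem:round} is the usual greedy coverage argument~\cite{FNW}.

The conjecture in~\cite{BDG} was motivated by the inapproximability results of B\"ockenhauer et al.~\cite{BHKK}. Those results concern the length of a tour that must meet \emph{every} deadline. They do not apply to maximizing the covered weight.

\section{Conclusions and future research}\label{sec:end}

With quasi--polynomially bounded integer travel times, the Signal Response Game has a deterministic polynomial--time constant--factor approximation, for any alarm system and even on directed graphs. By the hardness theorem of~\cite{BDG}, only the value of the constant can be improved in this setting, unless $\mathcal{P}=\mathcal{NP}$.

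Two questions remain. First, our constant is far too weak for practical use, and it would be useful to bring it close to that of orienteering. Second, we do not obtain a constant ratio in polynomial time when travel times are exponentially large, since Lemma~\ref{lem:decomp} may then produce polynomially many stages.

\end{document}
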